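\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\Bad}{\mathsf{Bad}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Good}{Good}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\tr}{tr}

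\title{Private Unlearning without Timestamps versus Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the statistical tasks that admit \emph{private unlearning}: the output sequence is differentially private under continual observation, and each output is distributed as after retraining on the current dataset, viewed as a multiset without timestamps. With $d$-bit records, a task can be solved in this way from $\poly(d,\log T)$ records at every horizon $T$ if and only if it can be solved from polynomially many approximate sums chosen in advance, or equivalently in the non-interactive local model. In particular, learning halfspaces takes $\min\{2^d,T\}^{\Omega(1)}$ records, although $\poly(d,\log T)$ suffice under either requirement alone.

For agnostic learning of a negation-closed class under a fixed marginal, we extend the characterization to \emph{approximate} retroactivity, again without timestamps, and to polynomial horizons. Here the retroactivity parameter $\rho$ is inverse polynomial in $d$, $\log T$ and the inverse excess error. A private learner using $n$ records, where $1/\rho\le n\le T^{1/3}/140$, can be replaced by $O(n^2)$ sums, losing a constant factor in excess error. The exponent $1/3$ is optimal. For proper agnostic learning of parities on $\lceil\log_2T\rceil$ bits, with inverse polylogarithmic excess error, even $\rho=1$ raises the number of records from ${\rm polylog}(T)$ to $\widetilde\Theta(T^{1/3})$.
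\end{abstract}

\section{Introduction}

A learning system \emph{unlearns} a record when its next model is distributed like one trained on the remaining data. Cao and Yang~\cite{CY15}, who introduced the notion, also gave a recipe for it. Write the learner in \emph{summation form}, so that it sees the data only through a list of sums, and subtract a deleted record from each sum. Their motivation was speed. Statistically no recipe is needed, since any learner can be rerun.

Rerunning the learner is dangerous when someone watches all the models, because the sequence can expose records that were never deleted~\cite{CKNS26}. Kaplan et al.~\cite{KKMNS26} therefore asked for differential privacy (DP) under continual observation together with \emph{retroactivity}~\cite{DIL07}, a version of unlearning that constrains all future outputs jointly. Their algorithms for linear statistics, clustering and histograms all postprocess a list of noisy sums that is fixed in advance.

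Cohen et al.~\cite{CDK26} recently proved that retroactivity can increase the worst-case error of a private algorithm, from ${\rm polylog}(T)$ to $\Omega(T^{1/18})$ over $T$ updates. Their example is a function built for the purpose, in which some records act as queries about the others. This leaves a basic question open. Which learning problems can be solved privately while unlearning, and is there any method other than maintaining sums?

We answer this question when retraining depends on which records are present and not on when they arrived. Up to polynomial factors, a fixed list of sums solves every task that can be solved with polylogarithmic dependence on $T$. The algorithms covered may store all the data, keep any secret state, and run for unbounded time. Nevertheless they are no more powerful than a protocol in which each user sends one locally randomized message. For agnostic learning under a fixed marginal, this remains true when retroactivity is only approximate.

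\subsection{The Model}

Records come from a finite universe $U$. A stream $\bu$ has $T$ steps and starts from an empty dataset. As in~\cite{CDK26}, a step is an insertion, a no-op, or a request to delete the occurrence inserted at a specified time. A request for an absent occurrence is ignored. Two streams are \emph{neighbors} if one results from the other by turning a single step into a no-op. An online randomized algorithm $A$ produces an output $A_t(\bu)\in Y$ after step $t$. We write $D_t(\bu)$ for the multiset of elements of $U$ present at that time.

Write $Z\approx_{a,b}Z'$ if $\Prb[Z\in E]\le e^a\Prb[Z'\in E]+b$ for all events $E$, and likewise with $Z,Z'$ exchanged. Total variation distance is denoted by $\TV$.

\begin{definition}[Continual DP~\cite{DNPR10,CSS11}]
$A$ is \emph{continually $(\eps,\delta)$-DP} if $A_{1:T}(\bu)\approx_{\eps,\delta}A_{1:T}(\bu')$ whenever $\bu,\bu'$ are neighbors.
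\end{definition}

\begin{definition}[Unlearning without timestamps]\label{def:unlearn}
$A$ is \emph{$\eta$-retraining} if $D_t(\bu)=D_t(\bu')$ implies $\TV(A_t(\bu),A_t(\bu'))\le\eta$. It is \emph{$(\rho,\eta)$-retroactive} if $A_{t:T}(\bu)\approx_{\rho,\eta}A_{t:T}(\bu')$ whenever the two streams have the same dataset at every time from $t$ on. It is \emph{exactly retroactive} if this holds with $\rho=\eta=0$.
\end{definition}

Retraining constrains one output at a time. An exactly retroactive algorithm is $0$-retraining, as one sees by continuing both streams with no-ops.

\begin{remark}[Timestamps]
In~\cite{KKMNS26,CDK26} each record of $D_t$ carries its insertion time, which makes retroactivity a weaker demand. Our lower bounds need Definition~\ref{def:unlearn} and are not claimed for that weaker notion, so they do not subsume the lower bound of~\cite{CDK26}. Definition~\ref{def:unlearn} describes retraining with a learner that ignores the order of its input or shuffles it. The algorithms of~\cite{KKMNS26} for linear statistics, clustering and histograms satisfy it.
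\end{remark}

\begin{definition}[Tasks]
$A$ \emph{hits} a set $E\subseteq Y$ on a distribution $P$, with $n$ records and failure probability $\beta$, if for all $n\le N\le t\le T$,
\[
\E_{D\sim P^N}\ \max_{\bu:\,D_t(\bu)=D}\Prb[A_t(\bu)\notin E]\le\beta .
\]
A \emph{task} assigns a set $\Good(P)\subseteq Y$ to each distribution $P$ on $U$. The algorithm \emph{solves} it if it hits $\Good(P)$ on every $P$.
\end{definition}

Promises are expressed by setting $\Good(P)=Y$ outside the promise. For a class $\cH\subseteq\{\pm1\}^X$ the universe is $X\times\{\pm1\}$. In \emph{agnostic learning with excess error $\alpha$}, a classifier is good if its error exceeds the best error in $\cH$ by at most $\alpha$. The learner is \emph{proper} if it outputs members of $\cH$. It works \emph{under the marginal $\nu$} if $P$ is promised to have marginal $\nu$ on $X$.

\begin{definition}[Summation form]
A \emph{summation algorithm of size $s$} picks, possibly at random, at most $s$ functions $q_i:U\to[-1,1]$. It then receives each mean $q_i(P)=\E_{x\sim P}q_i(x)$ up to an error of at most $1/s$, and produces an output. It has failure probability $\beta$ if, for every $P$ and every way of choosing the errors given the functions, the output is in $\Good(P)$ with probability at least $1-\beta$.
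\end{definition}

These are the non-adaptive statistical query algorithms. They use only a linear sketch of the data.

\subsection{Our Results}

Our first theorem applies to every task.

\begin{theorem}[Characterization]\label{thm:main}
Consider a sequence of tasks, the $d$-th on a universe of size at most $2^d$. The following are equivalent, where each is required for all $d$, all failure probabilities $\beta$, and all horizons $T$.
\begin{enumerate}[label=(\arabic*)]
\item A continually $(1,1/T)$-DP and $(1/T)$-retraining algorithm solves the task with $\poly(d,\log T,1/\beta)$ records.
\item A summation algorithm of size $\poly(d,1/\beta)$ solves the task.
\item A non-interactive $1$-locally private protocol solves the task with $\poly(d,1/\beta)$ users.
\item A continually $(1,0)$-DP and exactly retroactive algorithm solves the task with $\poly(d,\log T,1/\beta)$ records.
\end{enumerate}
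\end{theorem}

The new implication is $(1)\Rightarrow(2)$. The equivalence of (2) and (3) is from~\cite{KLNRS11}, and $(2)\Rightarrow(4)$ follows from~\cite{KKMNS26}. The proof also shows that, under the privacy and retraining conditions of (1), PAC learning halfspaces over $\{0,1\}^d$ takes $\min\{2^d,T\}^{\Omega(1)}$ records. Decision lists and large-margin halfspaces take superpolynomially many (Section~\ref{sec:learning}). Continual DP alone, or retraining alone, allows $\poly(d,\log T)$ records for all three classes.

Our second theorem concerns approximate retroactivity. Its parameter $\rho$ may be far larger than the influence of any one record, so the algorithm is free to ignore individual records. The conclusion holds at each single horizon.

\begin{theorem}[Approximate retroactivity]\label{thm:agnostic}
Let $\cH\subseteq\{\pm1\}^X$ be closed under negation, let $\nu$ be a distribution on $X$, let $\alpha\in(0,1)$, and put $\rho=\alpha/(4800\log_2^3(2T|X|))$. Suppose that a continually $(1,1/T)$-DP and $(\rho,1/T)$-retroactive algorithm agnostically learns $\cH$ under $\nu$, with excess error $\alpha$ and failure probability $1/3$, from $n$ records. If
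\[
1/\rho\le n\le T^{1/3}/140,
\]
then a deterministic summation algorithm of size $O(n^2)$ agnostically learns $\cH$ under $\nu$ with excess error $12\alpha$.
\end{theorem}

The exponent $1/3$ cannot be increased. For fixed $\alpha$, every finite class can be learned privately and with exact retroactivity from $T^{1/3}{\rm polylog}(T|\cH|)$ records (Theorem~\ref{thm:erm}). For proper learning of parities we get a matching lower bound with a constant $\rho$, as in~\cite{CDK26}.

\begin{theorem}[Parities]\label{thm:parity}
Let $T$ be sufficiently large and $d=\lceil\log_2T\rceil$. Consider continually $(1,1/T)$-DP proper agnostic learning of parities on $\{0,1\}^d$, with excess error $d^{-3}$ and failure probability $0.01$. Then ${\rm polylog}(T)$ records suffice. With $(1,1/T)$-retroactivity, $\Omega(T^{1/3})$ records are necessary. With exact retroactivity, $\widetilde O(T^{1/3})$ suffice.
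\end{theorem}

All of our results concern the number of records. We make no claims about running time.

\subsection{Technical overview}

\paragraph{Retraining.}
Insert one record $x$ and leave it in place. Then repeatedly insert and delete $n-1$ publicly known records. Each round shows the learner's response to $x$ in a new context. Retraining prevents this response from fading as $x$ ages, while privacy says that all the rounds together form a single locally private report about $x$. The likelihood ratio of this report embeds $U$ in a Hilbert space, and every response is approximately a bounded linear function of the embedded point.

This embedding depends on the chosen contexts, and the learner itself may change with time. A determinant argument shows that among any $|U|$ rounds there is one at which a single embedding serves all contexts. At that time the learner behaves alike on any two distributions whose embedded means are close, so a few random projections of the mean suffice to simulate it.

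\paragraph{Approximate retroactivity.}
This attack fails when $\rho\gg1/n$, because the algorithm can notice that $x$ is old and stop using it. We therefore surround $x$ with batches of records that live for $1,2,4,\ldots,k$ rounds. Round $i$ tests the response in a direction $f_i$, and the directions are nearly orthogonal. Accuracy forces the shortest-lived records to have influence about $1/n$. Privacy forces the longest-lived records to have average influence $O(1/\sqrt k)$.

It remains to compare adjacent lifetimes. Fix a block $I$ of rounds and erase its past. The algorithm then cannot tell the batch that lives through $I$ from the batch that lives twice as long, so their influences are equal. We give both batches Gaussian tilts in the directions $f_i$ and express the difference of influences as a sum of $|I|$ terms. With the past erased, this sum is centered and has order $\sqrt{|I|}$. Retroactivity of the \emph{joint} output transfers the bound to the real execution. The square-root saving exactly pays for the size $1/\sqrt{|I|}$ of the tilts. So each doubling of the lifetime loses the same small amount of influence, and there are only $\log k$ doublings. Hence an accurate algorithm can respond to only $O(n^2)$ nearly orthogonal directions. A maximal set of such directions is the required list of sums.

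\subsection{Additional Related Works}

The use of one hidden record comes from the lower bound of Dwork, Naor and Vadhan~\cite{DNV12} for stateless mechanisms. From~\cite{CDK26} we take the idea of bounding a centered score in an execution with an erased past and transferring the bound by retroactivity. They do so at one time scale, and we do so at all scales. Measuring influence by a score is the fingerprinting method~\cite{BUV14,CWZ23}.

Hilbert space factorizations govern linear queries in the non-interactive local model~\cite{ENU20} and unbiased private mean estimation~\cite{NT24}. Lemma~\ref{lem:one} is in the same spirit. Pan-privacy is also related to the local model and makes parities hard~\cite{AJM20,CU21}, but there the adversary sees the internal state. Theorem~\ref{thm:main} resembles the reduction of turnstile streaming algorithms to linear sketches~\cite{LNW14}, with privacy in the role of limited memory. The rate $T^{1/3}$ for continual private selection without unlearning appears in~\cite{JRSS23}.

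\section{Positive Results}

We start with what continual DP allows on its own.

\begin{observation}\label{obs:dp}
Every class $\cH$ on a finite domain $X$ has a continually $(1,\delta)$-DP proper agnostic learner using $O(\Lambda^{10}/\alpha^2)$ records, where $\Lambda=\log(2T|X||\cH|/(\delta\beta))$.
\end{observation}

\begin{proof}
The mechanism of Qiu and Yi~\cite{QY25}, as restated in~\cite[Lemma~2.3]{CDK26}, is continually $(1,\delta)$-DP. With probability $1-\beta/2$ it answers $T|\cH|$ fixed counting queries, each with error $O(\sqrt{|D_t|}\Lambda^5+\Lambda^8)$. At each time, ask for the number of mistakes of every $h\in\cH$ and output a minimizer. Hoeffding's inequality and a union bound over $\cH$ handle the sampling error.
\end{proof}

Both of our retroactive algorithms use the binary-tree mechanism~\cite{DNPR10,CSS11}, whose retroactivity was observed in~\cite[Theorem~3.2]{KKMNS26}. Given $q_1,\ldots,q_s:U\to[-1,1]$, it releases
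\begin{equation}\label{eq:tree}
\sum_{x\in D_t}q_i(x)+Z_i(t),\qquad i\in[s].
\end{equation}
Here $Z_i(t)$ sums independent noises attached to the at most $\ell=\lceil\log_22T\rceil$ dyadic intervals that partition $[1,t]$. The datasets of neighboring streams differ by one record during one interval of time. So at most $2\ell$ dyadic sums of increments differ, by at most one in each coordinate. Laplace noise of scale $2\ell s$ therefore gives $(1,0)$-DP, and Gaussian noise of standard deviation $O(\sqrt{\ell s\log(2/\delta)})$ gives $(1,\delta)$-DP. Any algorithm whose output is a function of $t$, $D_t$ and data-independent coins is exactly retroactive.

\begin{lemma}\label{lem:sum}
A summation algorithm of size $s$ and failure probability $\beta$ yields a continually $(1,0)$-DP and exactly retroactive algorithm with failure probability $2\beta$ and $n=O(s^2\log^2(2T)\log(2sT/\beta))$ records.
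\end{lemma}

\begin{proof}
Pick the functions once, add the constant function $q_0=1$, and maintain~\eqref{eq:tree} with Laplace noise. At each time, divide the noisy sums by the noisy size and give the results to the summation algorithm. With probability $1-\beta/2$ all noises are at most $\Gamma=O(s\ell^2\log(2sT/\beta))$. If $|D_t|\ge8s\Gamma$, each ratio is then within $4\Gamma/|D_t|\le1/(2s)$ of the empirical mean. By Hoeffding's inequality, with probability $1-\beta/2$ all empirical means are within $1/(2s)$ of the true ones.
\end{proof}

\begin{theorem}\label{thm:erm}
Every finite class $\cH$ has a continually $(1,\delta)$-DP and exactly retroactive proper agnostic learner using $O(T^{1/3}\Lambda^4/\alpha+\Lambda/\alpha^2)$ records, where $\Lambda=\ln(16T|\cH|/(\delta\beta))$.
\end{theorem}

\begin{proof}
Let $M_h(t)$ count the mistakes of $h$ on $D_t$. Put $\lambda=\lceil CT^{1/3}\Lambda^3\rceil$ for a large constant $C$, and $s=\lceil T/\lambda\rceil\lceil2e^6\Lambda\rceil=O(T^{2/3}\Lambda)$. The algorithm follows a perturbed leader~\cite{KV05}.
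\begin{enumerate}
\item Draw independent standard exponential variables $\tau_h$, for $h\in\cH$.
\item Draw Gaussian tree noise $Z_h(\cdot)$ for every $h$, at the scale that makes $s$ sums $(1,\delta/2)$-DP.
\item At time $t$, output the $h$ minimizing $M_h(t)+Z_h(t)+\lambda\ln\tau_h$.
\end{enumerate}
It is exactly retroactive. Except with probability $\delta\beta/16$, every $|Z_h(t)|$ is at most $O(\sqrt s\Lambda^2)\le\lambda$.

\paragraph{Privacy.}
Fix neighbors $\bu,\bu'$. Call $h$ a \emph{candidate} if, on $\bu$, at one of the times $c=0,\lambda,2\lambda,\ldots$ below $T$, the number $\tau_he^{M_h(c)/\lambda}$ is within a factor $e^6$ of its minimum over $\cH$. For $c<t\le c+\lambda$, the count $M_h(t)$ on either stream is within $2\lambda$ of $M_h(c)$ on $\bu$. So when all noises are at most $\lambda$, only candidates are output on either stream.

For fixed $c$, the numbers $\tau_he^{M_h(c)/\lambda}$ are independent exponentials. Let $W$ be the sum of their rates. Their minimum exceeds $\Lambda/W$ with probability $e^{-\Lambda}$. The number of them below $e^6\Lambda/W$ has mean at most $e^6\Lambda$, and exceeds $2e^6\Lambda$ with probability at most $e^{-\Lambda}$. Thus there are at most $s$ candidates, except with probability $2Te^{-\Lambda}\le\delta/8$.

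Fix any $\tau$ with at most $s$ candidates. The algorithm restricted to candidates postprocesses at most $s$ fixed noisy sums, so its two transcripts are $(1,\delta/2)$-close. The total additive loss is at most $\delta/2+(1+e)\delta/16+\delta/8\le\delta$.

\paragraph{Utility.}
Except with probability $\beta/8$, every $|\ln\tau_h|$ is at most $\Lambda$. The output then makes at most $2\lambda(\Lambda+1)$ more mistakes than the best hypothesis. Hoeffding's inequality completes the proof.
\end{proof}

\section{A Negative Result for Retraining}

For a multiset $D$ with $|D|\le t$, let $L_t(D)$ be the law of $A_t$ on the stream that inserts $D$ in a fixed order and then does nothing. We write $L_t(C+P)$ for the average of $L_t(C+x)$ over $x\sim P$, where $C+x$ is $C$ with one more copy of $x$. We write $L_t(P^n)$ for the average of $L_t(D)$ over $D\sim P^n$. A \emph{kernel} is a positive semidefinite $U\times U$ matrix $K$ with diagonal entries at most one. Put $\|v\|_K=\sqrt{v^\top Kv}$, and view distributions as vectors in $\mathbb R^U$.

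\begin{theorem}[Structure of private retraining]\label{thm:kernel}
Let $A$ be continually $(\eps,\delta)$-DP and $\eta$-retraining, with $0<\eps\le1$. Let $n\ge1$ and $T\ge2n|U|$. There are a time $t\ge n$ and a positive definite kernel $K$ such that, for every multiset $C$ of size $n-1$ and all distributions $P,P'$,
\begin{equation}\label{eq:kernel}
\TV\bigl(L_t(C+P),L_t(C+P')\bigr)\le5\eps\|P-P'\|_K+2\delta+2\eta .
\end{equation}
Consequently, $\TV(L_t(P^n),L_t(P'^n))\le n(5\eps\|P-P'\|_K+2\delta+2\eta)$.
\end{theorem}

The theorem assumes nothing about accuracy. We first prove a version in which the contexts $C$ are fixed in advance. Let $t_j=(2j-1)n$.

\begin{lemma}\label{lem:one}
For any multisets $C_1,\ldots,C_k$ of size $n-1$, with $k\le|U|$, there is a kernel $K^*$ such that for all $j\le k$ and all $P,P'$,
\[
\TV\bigl(L_{t_j}(C_j+P),L_{t_j}(C_j+P')\bigr)\le(e^\eps-1)\|P-P'\|_{K^*}+2\delta+2\eta .
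\]
\end{lemma}

\begin{proof}
Consider the stream that, for each $j$, inserts $C_j$ in the $n-1$ steps ending at $t_j$ and deletes it in the next $n-1$ steps. All other steps, including step $1$, are no-ops. Let $R$ be the law of the transcript. Let $R_x$ be its law when step $1$ inserts $x$ instead, and let $p,p_x$ be densities with respect to a common measure.

Clip $p_x$ pointwise to $[e^{-\eps}p,e^\eps p]$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$, so the integral over any event changes by at most $\delta$. Write the clipped function as $(1+(e^\eps-1)\phi_x)p$ with $|\phi_x|\le1$, and set $K^*_{xx'}=\E_R[\phi_x\phi_{x'}]$.

Let $v=P-P'$, so that $\sum_xv(x)=0$ and $\|v\|_1\le2$. For every event $E$,
\[
\Bigl|\sum_xv(x)R_x(E)\Bigr|\le(e^\eps-1)\,\E_R\Bigl|\sum_xv(x)\phi_x\Bigr|+2\delta\le(e^\eps-1)\|v\|_{K^*}+2\delta .
\]
Under $R_x$ the dataset at time $t_j$ is $C_j+x$. So the law of that output is within $\eta$ of $L_{t_j}(C_j+x)$, which proves the lemma.
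\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $u=|U|$, and suppose that~\eqref{eq:kernel} fails at each of $t_1,\ldots,t_u$ for every positive definite kernel. We use the volume argument of cutting-plane methods. We build compact convex sets $\mathcal K_0\supseteq\cdots\supseteq\mathcal K_u$, and let $K_j$ maximize the determinant in $\mathcal K_j$. The set $\mathcal K_0$ consists of all kernels, and $K_0=I$ by Hadamard's inequality.

Given a positive definite $K_{j-1}$, choose $C_j,P_j,P_j'$ violating~\eqref{eq:kernel} for $t_j$ and $K_{j-1}$. Put $v_j=P_j-P_j'$ and
\[
r_j=\frac{\TV(L_{t_j}(C_j+P_j),L_{t_j}(C_j+P'_j))-2\delta-2\eta}{e^\eps-1}.
\]
Since $5\eps>\sqrt6(e^\eps-1)$, we have $r_j>\sqrt6\|v_j\|_{K_{j-1}}$. Define
\[
\mathcal K_j=\{K\in\mathcal K_{j-1}:\ v_j^\top Kv_j\ge r_j^2/2\}.
\]
Lemma~\ref{lem:one}, applied to $C_1,\ldots,C_j$, gives a kernel with $\|v_i\|_{K^*}\ge r_i$ for all $i\le j$. Then $(K^*+I)/2\in\mathcal K_j$, so $\det K_j\ge2^{-u}$ and the construction can continue.

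Let $\lambda_1\ge\cdots\ge\lambda_u>0$ be the eigenvalues of $K_{j-1}^{-1/2}K_jK_{j-1}^{-1/2}$. We have $\lambda_1>3$, because $v_j^\top K_jv_j>3v_j^\top K_{j-1}v_j$. By optimality of $K_{j-1}$, the derivative of $\ln\det$ at $K_{j-1}$ in the direction $K_j-K_{j-1}$ is nonpositive. This says that $\sum_i\lambda_i=\tr(K_{j-1}^{-1}K_j)\le u$. Hence
\[
\ln\frac{\det K_j}{\det K_{j-1}}=\sum_i\ln\lambda_i\le\sum_i(\lambda_i-1)-(\lambda_1-1-\ln\lambda_1)\le\ln3-2<-\ln2 .
\]
So $\det K_u<2^{-u}$, a contradiction. The last assertion of the theorem follows by replacing the $n$ samples one at a time.
\end{proof}

\subsection{From a kernel to a list of sums}

\begin{theorem}\label{thm:simulate}
Suppose a continually $(1,\delta)$-DP and $\eta$-retraining algorithm solves a task with $n$ records and failure probability $\beta$. If $T\ge2n|U|$ and $\delta+\eta\le\beta/(4n)$, then the task has a summation algorithm of size $O(n^2\beta^{-2}\log(2|U|))$ with failure probability $2\beta$.
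\end{theorem}

\begin{proof}
Take $t,K$ from Theorem~\ref{thm:kernel}, and draw $g_1,\ldots,g_s\sim\mathcal N(0,K)$ independently. Then $\E|\langle g_i,v\rangle|=\sqrt{2/\pi}\|v\|_K$. Let
\[
G=\max_i\|g_i\|_\infty,\qquad
Z=\sup_{\|v\|_1\le2}\Bigl(\sqrt{2/\pi}\,\|v\|_K-\frac1s\sum_i|\langle g_i,v\rangle|\Bigr).
\]
Symmetrization with random signs $\sigma_i$ and the contraction inequality give
\[
\E Z\le2\,\E\sup_{\|v\|_1\le2}\frac1s\sum_i\sigma_i\langle g_i,v\rangle
=4\,\E\Bigl\|\frac1s\sum_i\sigma_ig_i\Bigr\|_\infty\le4\sqrt{\frac{2\ln(2|U|)}s}.
\]
Also $\E G\le\sqrt{2\ln(2s|U|)}$. For $s$ as in the statement, we can therefore fix the $g_i$ so that $G>0$ and $Z+2G/s\le\sqrt{2/\pi}\cdot\beta/(10n)$.

The summation algorithm uses $q_i=g_i/G$. It picks any distribution $\widehat P$ that matches all answers within $1/s$, and samples from $L_t(\widehat P^n)$. Since $|\langle g_i,P-\widehat P\rangle|\le2G/s$ for all $i$, we get $\|P-\widehat P\|_K\le\beta/(10n)$. By Theorem~\ref{thm:kernel}, the law of the output is within $\beta$ of $L_t(P^n)$, which gives $\Good(P)$ probability at least $1-\beta$.
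\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (1). For $T=\lceil(2^{d+1}/\beta)^C\rceil$ with a large constant $C$, the number of records is $n=\poly(d,1/\beta)$, and $T\ge8n2^d/\beta$. Theorem~\ref{thm:simulate} then gives (2), after rescaling $\beta$. Lemma~\ref{lem:sum} gives $(2)\Rightarrow(4)$, and $(4)\Rightarrow(1)$ is immediate.

For $(2)\Leftrightarrow(3)$ we use two simulations from~\cite{KLNRS11}. First, $s$ non-adaptive queries of tolerance $\tau$ can be answered by a non-interactive $1$-locally private protocol with $O(s\tau^{-2}\log(s/\beta))$ users and failure probability $\beta$. Second, such a protocol with $n$ users can be simulated within total variation $\beta$ by an expected $O(n)$ non-adaptive queries of tolerance $\Omega(\beta/n)$. Markov's inequality turns the expected number into a fixed bound.
\end{proof}

\subsection{Consequences for learning}\label{sec:learning}

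The \emph{margin complexity} $\mc(\cH)$ is the least $M$ for which there are vectors $\psi(x),w_h$ in a Euclidean unit ball with $h(x)\langle w_h,\psi(x)\rangle\ge1/M$ for all $x$ and $h$. As in the lower bound of Daniely and Feldman~\cite{DF19} for the local model, we compare a target with its negation.

\begin{corollary}\label{cor:margin}
Let $\cH$ be closed under negation. Suppose a continually $(1,\delta)$-DP and $\eta$-retraining algorithm PAC learns $\cH$ under all marginals from $n$ records, with error and failure probability $1/3$. If $T\ge4n|X|$ and $\delta+\eta\le1/(12n)$, then $n\ge\mc(\cH)/60$.
\end{corollary}

\begin{proof}
Take $t,K$ from Theorem~\ref{thm:kernel}, and write $K$ as the Gram matrix of vectors $\phi(x,y)$. Let $\psi(x)=(\phi(x,1)-\phi(x,-1))/2$. Fix $h\in\cH$ and a marginal $\nu$, and let $P^\pm$ be the law of $(x,\pm h(x))$ for $x\sim\nu$. No classifier is good for both, so the two output laws have distance at least $1/3$. Therefore
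\[
2\,\|\E_\nu h(x)\psi(x)\|=\|P^+-P^-\|_K\ge1/(30n).
\]
Since $\nu$ is arbitrary, the point $p$ of least norm in the convex hull of the vectors $h(x)\psi(x)$ has norm at least $1/(60n)$. Take $w_h=p/\|p\|$.
\end{proof}

Halfspaces over $\{0,1\}^d$ have margin complexity $2^{\Omega(d)}$~\cite{GHR92,She08}, and decision lists have margin complexity $2^{\Omega(d^{1/3})}$~\cite{BVW07}. Let $\delta=\eta=1/T$, with $d$ and $T$ large. If $n\le\sqrt T$, apply the corollary on a subcube of dimension $\min\{d,\lfloor\log_2(\sqrt T/4)\rfloor\}$. In all cases we obtain
\[
n\ge\min\{2^d,T\}^{\Omega(1)}\ \text{ for halfspaces},\qquad
n\ge2^{\Omega(\min\{d,\log T\}^{1/3})}\ \text{ for decision lists}.
\]
A large margin is not sufficient. By~\cite[Theorem~1]{DF20}, a non-interactive $1$-locally private protocol needs $\exp(d^{\Omega(1)})$ users to learn halfspaces of margin $d^{-1/3}$ on $\{\pm1\}^d$ to expected error $0.4$. So this task does not satisfy (1) in Theorem~\ref{thm:main}. Each of these classes has $2^{O(d^2)}$ members, so Observation~\ref{obs:dp} learns it from $\poly(d,\log T)$ records when unlearning is not required.

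\section{A Negative Result for Approximate Retroactivity}

Theorem~\ref{thm:agnostic} follows from a statement about arbitrary algorithms. Fix a distribution $\mu$ on $U$, a number $B\ge1$, and a family $\cP$ of distributions with $P\le B\mu$ pointwise. Let $\overline\cP$ consist of the distributions in the affine hull of $\cP\cup\{\mu\}$.

\begin{definition}
$A$ \emph{$(n,\zeta)$-separates} $P,P'\in\cP$ if there is a set $E\subseteq Y$ with the following property. With $n$ records and failure probability $1/3$, the algorithm hits $E$ on every member of $\overline\cP$ within total variation $\zeta$ of $P$, and hits $Y\setminus E$ on every member of $\overline\cP$ within $\zeta$ of $P'$.
\end{definition}

\begin{theorem}[Structure of approximate retroactivity]\label{thm:separate}
Let $\zeta\in(0,1]$, $\Lambda=\log_2(T|U|)$, $\rho=\zeta/(2400B\Lambda^3)$ and $n\ge1/\rho$. Let $k$ be the least power of two with $k\ge(160nB)^2$, and assume $T\ge12nk$. If $A$ is continually $(1,1/T)$-DP and $(\rho,1/T)$-retroactive, then there are fewer than $k$ functions $q_i:U\to[-1,1]$ such that every pair $P,P'\in\cP$ that $A$ $(n,\zeta)$-separates has $|q_i(P)-q_i(P')|>1/k$ for some $i$.
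\end{theorem}

Appendix~\ref{app:multi} contains the proofs of this theorem and of Theorem~\ref{thm:parity}. Here we derive the consequence for learning.

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
For $f:X\to[-1,1]$ let $P_f(x,y)=\nu(x)(1+yf(x))/2$. Let $\cP$ be the family of all $P_f$, and let $\mu=P_0$. Then $\overline\cP=\cP$, and we may take $B=2$. A classifier $g$ has error $(1-\langle g,f\rangle_\nu)/2$ on $P_f$. Put $\|f\|_\cH=\max_{h\in\cH}\langle h,f\rangle_\nu$, which is a seminorm since $\cH=-\cH$.

Apply Theorem~\ref{thm:separate} with $\zeta=\alpha$. Here $k<2(320n)^2$, so $n\le T^{1/3}/140$ ensures $12nk\le T$.

If $\TV(P_f,P_{\tilde f})\le\alpha$, then $\E_\nu|f-\tilde f|\le2\alpha$. A classifier $g$ that is good for $P_{\tilde f}$ thus satisfies
\[
\langle g,f\rangle_\nu\ge\langle g,\tilde f\rangle_\nu-2\alpha\ge\|\tilde f\|_\cH-4\alpha\ge\|f\|_\cH-6\alpha .
\]
The same holds with $-f$ in place of $f$. So whenever $\|f\|_\cH>6\alpha$, the learner separates $P_f$ from $P_{-f}$, with $E=\{g:\langle g,f\rangle_\nu>0\}$.

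The summation algorithm has size $2k$ and uses the functions $q_i$. On input $P_f$, it finds an $\hat f:X\to[-1,1]$ such that $P_{\hat f}$ matches all answers within $1/(2k)$, and outputs the best member of $\cH$ for $P_{\hat f}$. For $v=(f-\hat f)/2$ we have $P_v-P_{-v}=P_f-P_{\hat f}$, so $P_v$ and $P_{-v}$ agree within $1/k$ on every $q_i$. They are therefore not separated, and $\|v\|_\cH\le6\alpha$. Hence the errors of each $h\in\cH$ on $P_f$ and $P_{\hat f}$ differ by at most $6\alpha$, and the output has excess error at most $12\alpha$.
\end{proof}

\begin{remark}[Estimation and testing]
Suppose that $A$ satisfies the hypotheses of Theorem~\ref{thm:separate} and estimates a parameter $\vartheta(P)$, for $P\in\cP$, within $\alpha$ in some metric. Suppose it does so with $n$ records and failure probability $1/3$ even when the data distribution is only $\zeta$-close to $P$. Then it separates any two members whose parameters are more than $2\alpha$ apart. Reporting $\vartheta(\widehat P)$ for any $\widehat P\in\cP$ that matches the answers is thus a summation algorithm of size $O(n^2B^2)$ with error $2\alpha$.
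\end{remark}

We do not know whether Theorem~\ref{thm:agnostic} holds with constant $\rho$, or what replaces it when the marginal is not fixed.

\paragraph*{AI Disclosure.}
This paper, including its proofs, was written by Claude (Anthropic). It has not been independently refereed.

\appendix
\section{Proofs of the lower bounds for approximate retroactivity}\label{app:multi}

Throughout this appendix, $A$ is continually $(1,1/T)$-DP and $(\rho,1/T)$-retroactive with $\rho\le1$, and $\Lambda=\log_2(T|U|)$. All streams are sampled independently of the coins of $A$.

\paragraph{Roadmap.}
Section~\ref{sec:input} defines a random stream whose records have many different lifetimes, and an influence $J_j$ for each lifetime. Section~\ref{sec:adjacent} uses retroactivity to compare $J_j$ with $J_{j+1}$. Section~\ref{sec:top} uses privacy to bound the last influence. Together they give an upper bound on $J_1$ that does not involve accuracy. Section~\ref{sec:parameters} contradicts this bound for each of the two theorems.

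\subsection{The hard input distribution}\label{sec:input}

Let $w\ge1$ and $\ell\ge2$ be integers with $k=w2^{\ell-1}\ge4$. Fix sets $E_1,\ldots,E_k\subseteq Y$, a distribution $\mu$ on $U$, and functions $f_1,\ldots,f_k:U\to[-1,1]$ with
\begin{equation}\label{eq:orth}
\E_\mu f_i=0,\qquad|\langle f_i,f_{i'}\rangle_\mu|\le1/k\quad(i\ne i').
\end{equation}
Fix an integer $n$ and reals $m,b>0$ with
\begin{equation}\label{eq:params}
12nk\le T,\qquad n\ge7\Lambda,\qquad\ell m\le n,\qquad b=\frac m{8\sqrt{w\Lambda}}.
\end{equation}
A \emph{batch of intensity $\lambda$} is a multiset with independent ${\rm Poisson}(\lambda(x))$ multiplicities. A union of independent batches is a batch, and its intensity is the sum of theirs. Given its size, a batch is an i.i.d.\ sample from the normalized intensity.

The stream has $k$ rounds and is sampled as follows.
\begin{enumerate}
\item For each level $j\in[\ell]$, split $[k]$ into consecutive \emph{blocks} of length $w2^{j-1}$, and put $b_j=b2^{-(j-1)/2}$. Draw $\theta_i^j\sim\mathcal N(0,b_j^2)$ independently for all $i\in[k]$ and $j\in[\ell]$.
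\item For each block $I$ of level $j$, let $F_I=\sum_{i\in I}\theta_i^jf_i$. Draw a batch $S_I$ of intensity
\[
\mu(x)\bigl(m+\clip_{[-m/2,m/2]}F_I(x)\bigr).
\]
\item For each round $i$, draw a \emph{round batch} $S_i$. Its intensity $\lambda_i$, chosen in Section~\ref{sec:parameters}, has total mass $2n$ and is independent of $\theta$. All batches are independent given their intensities.
\item Round $i$ starts with $6n$ insertion steps. The records of $S_i$, and of all $S_I$ whose block starts at $i$, are placed at uniformly random distinct insertion steps. The last insertion step is \emph{observation $i$}.
\item The round ends with $6n$ deletion steps. The first of these delete the records of $S_i$, and of all $S_I$ of level below $\ell$ whose block ends at $i$. The deletions are sorted by a fixed order on $U$, and then by insertion time.
\end{enumerate}
Unused steps are no-ops. The dataset at observation $i$ is $W_i=S_i+\sum_{I\ni i}S_I$. Let $a_i\in\{0,1\}$ indicate that the output at observation $i$ lies in $E_i$. If some $|W_i|$ exceeds $6n$, we do not run $A$ and set all $a_i$ to zero.

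Call $\theta$ \emph{regular} if $\|F_I\|_\infty<m/2$ for all $I$. Let $\Bad$ be the event that $\theta$ is not regular or some $|W_i|\ge6n$. There are fewer than $2k$ blocks, and each $F_I(x)$ is a centered Gaussian of variance at most $b_j^2|I|=b^2w$. For regular $\theta$, each $|W_i|$ is Poisson with mean at most $3n$. Hence
\begin{equation}\label{eq:bad}
\Prb[\Bad]\le4k|U|e^{-8\Lambda}+ke^{-n}\le k^{-4}.
\end{equation}
Also $\Prb[|W_i|<n]\le e^{-n/4}$. Both bounds hold for every fixed choice of the intensities $\lambda_i$.

Define the \emph{influence of level $j$} by
\[
J_j=\frac1k\sum_{i=1}^k\frac{\E[a_i\theta_i^j]}{b_j^2}.
\]
The next lemma explains the name.

\begin{lemma}\label{lem:score}
Fix $i$ and $j$. Let $a_i^{+x}$ be the value of $a_i$ when one more copy of $x$ is put in the batch of the level-$j$ block containing $i$. Then
\[
\Bigl|\frac{\E[a_i\theta_i^j]}{b_j^2}-\sum_x\mu(x)f_i(x)\,\E a_i^{+x}\Bigr|\le k^{-4}.
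\]
\end{lemma}

\begin{proof}
For a batch $S$ of intensity $\lambda$ and a bounded function $g$, differentiating the Poisson probabilities gives
\begin{equation}\label{eq:poisson}
\frac{\partial}{\partial\lambda(x)}\E g(S)=\E[g(S+x)-g(S)].
\end{equation}
Let $I$ be the block in question. By~\eqref{eq:poisson}, $\E[a_i\mid\theta]$ is Lipschitz in $\theta_i^j$, and its derivative is almost everywhere
\[
\sum_x\mu(x)f_i(x)\,\one\{|F_I(x)|<m/2\}\,\E[a_i^{+x}-a_i\mid\theta].
\]
By Gaussian integration by parts, the mean of this derivative is $\E[a_i\theta_i^j]/b_j^2$. Dropping the indicator changes the mean by at most $k^{-4}$, by~\eqref{eq:bad}. The term with $a_i$ then vanishes because $\E_\mu f_i=0$.
\end{proof}

\subsection{Retroactivity relates adjacent lifetimes}\label{sec:adjacent}

\begin{lemma}\label{lem:adjacent}
For every $j<\ell$, we have $J_j-J_{j+1}\le9(\rho+k^{-1/2})/(b\sqrt w)$.
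\end{lemma}

\begin{proof}
Fix a block $I$ of level $j$, and define
\[
\xi_i=\frac{\theta_i^j}{b_j^2}-\frac{\theta_i^{j+1}}{b_{j+1}^2}\quad(i\in I),\qquad\Psi(a)=\sum_{i\in I}\xi_ia_i .
\]
Then $J_j-J_{j+1}$ is the average of $\E\Psi(a)/|I|$ over the blocks of level $j$. The $\xi_i$ are independent centered Gaussians with standard deviation $\sigma=\sqrt3/b_j$.

Let $\mathcal G$ be generated by the sums $\theta_i^j+\theta_i^{j+1}$ for $i\in I$, together with all coordinates of $\theta$ that appear in none of these sums. The covariance of $\xi_i$ with $\theta_i^j+\theta_i^{j+1}$ is $1-1=0$. So $\xi$ is independent of $\mathcal G$.

\paragraph{Erasing the past.}
Define a reference stream as follows. It does nothing before the first round $i_0$ of $I$, and inserts $W_{i_0}$ in sorted order during that round's insertion steps. Afterwards it makes the same change to the dataset as the real stream at every step, always deleting the oldest copy of a value. Let $a'=(a'_i)_{i\in I}$ be the indicators for this stream, again set to zero if some $|W_i|$, $i\in[k]$, exceeds $6n$.

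The two streams have equal datasets from observation $i_0$ on. So for each fixed input, $(a_i)_{i\in I}\approx_{\rho,1/k}a'$. In general, $Z\approx_{\rho,\eta}Z'$ and $0\le g\le M$ imply $\E g(Z)\le e^\rho\E g(Z')+\eta M$, by integrating tail probabilities. Apply this to the positive part of $\Psi$, and in the reverse direction to its negative part, with $M=\|\xi\|_1$. Using $1-e^{-\rho}\le e^\rho-1\le2\rho$ and averaging over the input gives
\begin{equation}\label{eq:transfer}
\E\Psi(a)\le\E\Psi(a')+2\rho\,\E|\Psi(a')|+2\sigma|I|/k .
\end{equation}

\paragraph{The reference execution is almost independent of $\xi$.}
Up to the last observation of $I$, the reference stream is determined by three things:
\begin{itemize}
\item the union $S$ of $S_I$ and the batches of all higher-level blocks containing $I$;
\item the round batches and lower-level batches inside $I$;
\item the insertion positions in the rounds of $I$ after $i_0$, which involve only these inner batches.
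\end{itemize}
For regular $\theta$, the union $S$ has intensity $\mu\cdot\sum_{I'}(m+F_{I'})$, summed over $I$ and the higher-level blocks containing it. This expression is $\mathcal G$-measurable, since for $i\in I$ it involves $\theta_i^j$ and $\theta_i^{j+1}$ only through their sum. The laws of the inner batches given $\theta$ are also $\mathcal G$-measurable.

Define $a''$ like $a'$, with two changes. For every $\theta$, draw $S$ with intensity equal to the positive part of the expression above. Set $a''$ to zero only if a dataset at an observation in $I$ exceeds $6n$. Since $A$ is online, the law of $a''$ given $\theta$ is $\mathcal G$-measurable. Thus $a''$ is independent of $\xi$, and
\[
\E\Psi(a'')=0,\qquad\E|\Psi(a'')|\le\sigma\sqrt{|I|}.
\]
We can couple $a''$ with $a'$ so that they agree outside $\Bad$. By Cauchy--Schwarz and~\eqref{eq:bad},
\[
\E|\Psi(a')-\Psi(a'')|\le\E\bigl[\|\xi\|_1\one_\Bad\bigr]\le\sigma|I|k^{-2}.
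\]
Substituting into~\eqref{eq:transfer} and using $|I|\le k$, we obtain
\[
\E\Psi(a)\le2\rho\sigma\sqrt{|I|}+5\sigma|I|/k\le\sigma\sqrt{|I|}\,(2\rho+5k^{-1/2}).
\]
Divide by $|I|$, and note that $\sigma/\sqrt{|I|}=\sqrt3/(b\sqrt w)$ and $5\sqrt3<9$.
\end{proof}

\subsection{Privacy bounds the influence of the longest-lived records}\label{sec:top}

\begin{lemma}\label{lem:top}
$J_\ell\le5/\sqrt k$.
\end{lemma}

\begin{proof}
Level $\ell$ has a single block, and its batch is never deleted. Put $\Phi_x(a)=|\frac1k\sum_if_i(x)a_i|\in[0,1]$, and draw $x\sim\mu$ independently of everything else. Lemma~\ref{lem:score} gives $J_\ell\le\E\Phi_x(a^{+x})+k^{-4}$.

Outside $\Bad$ there is room for the extra record. The stream containing it can be obtained by inserting $x$ at a uniformly random unused insertion step of round $1$. The two streams are then neighbors, so privacy and~\eqref{eq:bad} give
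\[
\E\Phi_x(a^{+x})\le e\,\E\Phi_x(a)+1/k+k^{-4}.
\]
By~\eqref{eq:orth}, $\|\sum_ia_if_i\|_{L_2(\mu)}^2\le2k$ for every $a\in\{0,1\}^k$. Since $x$ is independent of $a$, we get $\E\Phi_x(a)\le\sqrt{2/k}$. Finally, $e\sqrt{2/k}+1/k+2k^{-4}\le5/\sqrt k$ for $k\ge4$.
\end{proof}

Combining Lemmas~\ref{lem:adjacent} and~\ref{lem:top},
\begin{equation}\label{eq:master}
J_1\le\frac{9\ell(\rho+k^{-1/2})}{b\sqrt w}+\frac5{\sqrt k}.
\end{equation}

\subsection{Accuracy and the choice of parameters}\label{sec:parameters}

\begin{proof}[Proof of Theorem~\ref{thm:separate}]
We choose separated pairs $(P_i,P_i')$ greedily, and define $f_i=(P_i-P_i')/(B\mu)$, with value zero where $\mu$ vanishes. Then $|f_i|\le1$ and $\E_\mu f_i=0$. At step $i$ we take any separated pair with $|f_{i'}(P_i)-f_{i'}(P'_i)|\le1/k$ for all $i'<i$. If no such pair exists at some step $i\le k$, the functions $f_1,\ldots,f_{i-1}$ prove the theorem.

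Otherwise we obtain $k$ pairs, with separating sets $E_i$. They satisfy~\eqref{eq:orth}, because
\[
\langle f_{i'},f_i\rangle_\mu=\bigl(f_{i'}(P_i)-f_{i'}(P_i')\bigr)/B .
\]
Take $w=1$, $\ell=1+\log_2k\le\Lambda$, $m=\zeta n/\ell$ and $b=m/(8\sqrt\Lambda)$. These satisfy~\eqref{eq:params}. Since $k^{-1/2}\le\rho$, inequality~\eqref{eq:master} gives
\begin{equation}\label{eq:upper}
J_1\le\frac{144\,\ell^2\sqrt\Lambda\,\rho}{\zeta n}+\frac1{32nB}\le\frac{0.06}{nB}+\frac1{32nB}<\frac{0.1}{nB}.
\end{equation}

For the round batches, draw $z_i$ independently and uniformly from $[0,1]$, and let
\[
\lambda_i=2n\bigl(z_iP_i+(1-z_i)P_i'\bigr).
\]
Put $G_i(z)=\E[a_i\mid z_i=z]$. As $w=1$, the batch $S_i$ is inserted and deleted together with the batch of the level-$1$ block $\{i\}$. The law of the stream depends only on their union, so adding a record to either has the same effect. The derivative of $\lambda_i$ in $z_i$ is $2nB\mu f_i$. So~\eqref{eq:poisson} and Lemma~\ref{lem:score}, with $j=1$, yield
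\[
\frac{G_i(1)-G_i(0)}{2nB}=\sum_x\mu(x)f_i(x)\,\E a_i^{+x}\le\frac{\E[a_i\theta_i^1]}{b^2}+k^{-4}.
\]
Fix a regular $\theta$. The block batches contribute mass $\zeta n$ to the intensity of $W_i$, and each $\mu f_{i'}$ is a multiple of a difference of members of $\cP$. The normalized intensity of $W_i$ therefore lies in $\overline\cP$. It is within $\zeta$ of $P_i$ when $z_i=1$, and within $\zeta$ of $P_i'$ when $z_i=0$. By the definition of separation,
\[
G_i(1)-G_i(0)\ge\tfrac13-2k^{-4}-2e^{-n/4}\ge0.3 .
\]
Hence $J_1\ge0.15/(nB)-k^{-4}$, contradicting~\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
The upper bounds follow from Observation~\ref{obs:dp} and Theorem~\ref{thm:erm}. For the lower bound, let $\alpha=d^{-3}$ and $\rho=1$, and suppose that $n=\lfloor T^{1/3}/3\rfloor$ records suffice.

Let $k\in[n^2,2n^2)$ be a power of two, and let $w$ be the least power of two with $w\ge(400d)^2$. Put $\ell=1+\log_2(k/w)\le d$, $m=n/\ell$ and $b=m/(8\sqrt{w\Lambda})$. For large $T$ these satisfy~\eqref{eq:params}. Since $\Lambda\le2d+1$, we have $b=\Omega(n/d^{5/2})$, and also $b=o(n)$.

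Choose distinct parities $\chi_0,\ldots,\chi_k$. Let $\mu$ be uniform on $\{0,1\}^d\times\{\pm1\}$, and set
\[
f_i(x,y)=y\chi_i(x),\qquad E_i=\{\chi_i\},\qquad
\lambda_i(x,y)=n\,\mu(x,y)\bigl(2+y\chi_0(x)+y\chi_i(x)\bigr).
\]
The $f_i$ are centered and orthonormal, so~\eqref{eq:master} gives
\[
J_1\le\frac{18d}{400d\,b}+\frac5n\le\frac{0.05}b .
\]

Fix a round $i$ and a regular $\theta$, and let $\Theta=\sum_j\theta_i^j$. The intensity of $W_i$ has the form $\mu(x,y)(3n+y\sum_\chi c_\chi\chi(x))$, and under its normalization the parity $\chi$ has error $\frac12-c_\chi/(6n)$. Here $c_{\chi_0}=n$ and $c_{\chi_i}=n+\Theta$. Every other coefficient is at most $\ell m/2=n/2$, since a Fourier coefficient of $F_I$ is at most $\|F_I\|_\infty$. So $\chi_i$ is the only good output if $\Theta>6\alpha n$, and it is not good if $\Theta<-6\alpha n$.

The variable $\Theta$ is a centered Gaussian with variance $V\in[b^2,2b^2]$. Therefore $\Prb[|\Theta|\le6\alpha n]=O(\alpha n/b)=o(1)$. By accuracy, $a_i=\one\{\Theta>0\}$ except with probability $0.01+o(1)\le0.02$. Using $\E[\theta_i^1\mid\Theta]=b^2\Theta/V$ and Cauchy--Schwarz,
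\[
\E[a_i\theta_i^1]\ge\frac{b^2}{\sqrt{2\pi V}}-\sqrt{0.02}\,b\ge\Bigl(\frac1{2\sqrt\pi}-\sqrt{0.02}\Bigr)b>0.1\,b .
\]
Thus $J_1>0.1/b$, a contradiction.
\end{proof}

\end{document}
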